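# A Short Proof of the Bound on the Price of Asymmetric Outcome Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outcome constraint reserves a minimum percentage of total utility for a player. Breugem and Van Wassenhove (2022) bounded the efficiency loss from such constraints for compact, convex, and monotonic utility sets in which every player can obtain positive utility. We give a short, self-contained proof of their bound in full. It covers unequal maximum achievable utilities, percentages that sum to less than one, and the adjustment for a known efficient allocation. The proof is a single convex combination of an efficient allocation and the allocations that serve one player each. It needs no supporting hyperplane, knapsack analysis, or reduction between cases. For equal maximum achievable utilities, the same idea gives the exact worst-case loss for a given number of players, smallest percentage, and sum of percentages. This determines, for that case, when the original bound is tight.

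**Keywords:** price of fairness • vertical equity • outcome constraints • resource allocation

## 1. Introduction

Organizations that distribute scarce resources are often told how the benefits must be shared. A donor may, for example, fund a health program on the condition that half of its clients come from a vulnerable group. Such a requirement can reduce the total benefit delivered, and both parties would like to know by how much.

Breugem and Van Wassenhove (2022), henceforth BVW, bound this loss in terms of a few aggregate parameters. Their proof first treats percentages that sum to one. It takes a supporting hyperplane at the fair allocation, normalizes and sorts its coefficients, and encloses the utility set in a knapsack polytope. It then analyzes the greedy solution of that knapsack. A second argument reduces general percentages to this case.

We make two contributions. Our main one is a proof of the general bound that needs none of these steps. We write down an allocation that meets the constraints and has the required total utility. One identity and two one-line estimates show that it is feasible. As a by-product, we settle the tightness of the bound when maximum achievable utilities are equal. BVW prove tightness in that case for percentages summing to one, and report finding no tight instance otherwise.

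Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. The proofs are in the appendix; the proof of the BVW bound is Appendix A.1.

## 2. Related Work

The study of the price of fairness goes back to Bertsimas et al. (2011) and Caragiannis et al. (2012). Bertsimas et al. (2011, 2012) work with general convex utility sets, and BVW build on their hyperplane and knapsack method. Cao et al. (2023) refine that method to obtain tight bounds for proportional and max-min fairness with unequal maximum achievable utilities. Gur et al. (2021) bound the loss from guarantees to service providers.

Related results exist for cake cutting, where all players value the whole resource equally. Caragiannis et al. (2012) bound the price of equitability by the ratio $(n+1)^2/(4n)$, which is the fully symmetric case of the bound below. As we recall it, their proof also modifies an efficient allocation directly, and we claim no originality for that idea in the symmetric case. Celine et al. (2026) determine the price of weighted equitability, the cake-cutting counterpart of percentages that sum to one. We know of no proof of the general BVW bound other than the original.

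We borrow two ingredients from BVW. One is to assign the unspecified percentage in proportion to an efficient allocation. The other is their family of worst-case instances, which follows Bertsimas et al. (2011). Our residual vector $r$ is also a primal counterpart of the reduced percentages in their equations (A.15)–(A.18). Our simplification is to subtract a multiple of the efficient allocation itself from the percentages, which makes the hyperplane and the knapsack unnecessary. No result from the literature is used in our proofs.

## 3. Problem Formulation and Definitions

### 3.1. Resource Allocation

There are $n$ players, and $U\subseteq\mathbb R^n_+$ is the set of attainable utility vectors. Inequalities between vectors are componentwise, $e_i$ is the $i$th unit vector, and $|u|=\sum_i u_i$.

**Assumption 1.** *The set $U$ is compact, convex, and monotonic (if $u\in U$ and $0\le v\le u$, then $v\in U$). Every maximum achievable utility $\bar u_i=\max_{u\in U}u_i$ is positive.*

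Monotonicity gives $0\in U$ and $\bar u_ie_i\in U$. Convexity then gives the only geometric fact we need:

**(C)** *If $y$ is a nonnegative combination of points of $U$ whose coefficients sum to at most $c>0$, then $y/c\in U$.*

Indeed, after dividing by $c$, any unused weight can be placed on $0$.

### 3.2. Outcome Constraints and Their Price

A *priority vector* is a vector $\omega\ge0$ with $|\omega|\le1$. An allocation $u$ satisfies the *outcome constraints* if $u\ge|u|\,\omega$. The fairness scheme $S_\omega$ selects such an allocation with the largest total utility. Define

$$
\mathrm{SYSTEM}(U)=\max_{u\in U}|u|,\qquad
\mathrm{FAIR}(U,S_\omega)=\max\{|u| : u\in U,\ u\ge|u|\,\omega\},
$$

$$
\mathrm{POF}(U,S_\omega)=1-\frac{\mathrm{FAIR}(U,S_\omega)}{\mathrm{SYSTEM}(U)}.
$$

An allocation $z\in U$ is *efficient* if $|z|=\mathrm{SYSTEM}(U)$. Its priority vector is $\omega^\star=z/|z|$.

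## 4. The Price of Asymmetric Outcome Constraints

Let $\bar u_{\min}$ and $\bar u_{\max}$ be the smallest and largest of the $\bar u_i$, and define

$$
\mu=\min_i\omega_i,\qquad \sigma=|\omega|,\qquad
\bar n=n-1+\frac{\bar u_{\min}}{\bar u_{\max}},\qquad
\frac{\sigma}{\bar u_\omega}=\sum_{i=1}^n\frac{\omega_i}{\bar u_i}.
$$

The last equation defines $\bar u_\omega\in[\bar u_{\min},\bar u_{\max}]$. If $\sigma=0$, we read $\sigma/\bar u_\omega$ as zero. For $x\in[1,\bar n]$, put

$$
F(x)=\min\Big\{\sigma-\mu x,\ \frac{\bar u_{\min}}{\bar u_\omega}\,\sigma-\frac{\bar u_{\min}}{\bar u_{\max}}\,\mu x\Big\},
\qquad
D(x)=1-\sigma+\mu x+F(x)\frac{\bar u_{\max}}{\bar u_{\min}}\,x.
$$

Since $\sigma\ge n\mu$, we have $F(x)\ge(\bar u_{\min}/\bar u_{\max})(\sigma-\mu x)\ge0$, and therefore $D(x)\ge1$.

### 4.1. Bound for $\sigma\le1$

The following is the main theorem of BVW (their Theorem 2).

**Theorem 1.** *Let $U$ satisfy Assumption 1 and let $\omega$ be a priority vector. Then*

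$$
\mathrm{POF}(U,S_\omega)\le1-\min_{x\in[1,\bar n]}\frac1{D(x)}.\tag{1}
$$

*Suppose further that $\omega^\star$ is the priority vector of an efficient allocation, and that $\tilde\omega$ is a priority vector with sum $\tilde\sigma$ satisfying $\tilde\omega\le\omega$ and $\tilde\omega\le(1-\sigma+\tilde\sigma)\omega^\star$. Then (1) also holds with its right-hand side computed for $\omega-\tilde\omega$.*

The idea of the proof is as follows. For an efficient allocation $z$, the vector $\mu z/\bar u_{\max}$ fits below $\omega$, so this part of the requirement can be met efficiently. The rest is met by serving one player at a time. The unspecified percentage $1-\sigma$ is again supplied by $z$. The result is the allocation

$$
\frac{|z|}{D(x)}\big(\omega+(1-\sigma)\omega^\star\big),\qquad x=\frac{|z|}{\bar u_{\max}}.\tag{2}
$$

### 4.2. Special Cases $\sigma=1$ and $\mu=0$

Setting $\sigma=1$ in (1) gives Theorem 1 of BVW. If $\mu=0$, then $F$ equals the constant $\sigma\bar u_{\min}/\bar u_\omega$, so $D$ is largest at $\bar n$. This gives their Corollary 1.

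**Corollary 1.** *Let $U$ satisfy Assumption 1, and let $\omega$ be a priority vector with $\mu=0<\sigma$. Then*

$$
\mathrm{POF}(U,S_\omega)\le1-\frac{\bar u_\omega}{(1-\sigma)\bar u_\omega+\sigma\big(\bar u_{\min}+(n-1)\bar u_{\max}\big)}.
$$

*The adjustment by $\tilde\omega$ applies as in Theorem 1.*

### 4.3. Exact Price for Equal Maximum Achievable Utilities

When all $\bar u_i$ are equal, we have $\bar n=n$ and

$$
D(x)=1-\sigma+(\sigma+\mu)x-\mu x^2=x\Big[1-(x-1)\Big(\mu+\frac{1-\sigma}{x}\Big)\Big].\tag{3}
$$

The exact worst case is obtained by rounding the denominator $x$ down. For $k\in\{1,\dots,n-1\}$, define

$$
G_k(x)=x\Big[1-(x-1)\Big(\mu+\frac{1-\sigma}{k}\Big)\Big],\qquad
R=\max_{1\le k\le n-1}\ \max_{x\in[k,k+1]}G_k(x).
$$

**Theorem 2.** *Fix $n\ge2$ and $0\le n\mu\le\sigma\le1$. Consider all sets $U$ that satisfy Assumption 1 and have equal maximum achievable utilities, and all priority vectors with minimum $\mu$ and sum $\sigma$. The largest value of $\mathrm{POF}(U,S_\omega)$ over these instances is $1-1/R$.*

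**Corollary 2.** *In the setting of Theorem 2, some instance attains (1) if and only if $\sigma=1$ or $\sigma=(2k-1)\mu$ for some $k\in\{1,\dots,n-1\}$.*

The case $\sigma=1$ is the tightness result of BVW. For a tight instance with $\sigma<1$, take

$$
\omega=\left(\tfrac16,\tfrac16,\tfrac16\right),\qquad U=\{u\in[0,1]^3:\tfrac12(u_1+u_2)+u_3\le1\}.
$$

The allocation $(1,1,0)$ is efficient, and $(5/7,5/7,2/7)$ is optimal under the outcome constraints. The price is $1/7$, which equals the bound (1).

### 4.4. Managerial Summary

The proof gives the variable $x$ a direct meaning: it is the efficient total, measured in units of $\bar u_{\max}$. A decision maker who knows this total can evaluate $D$ at that single point and skip the minimization in (1). If an efficient allocation is known as well, then (2) is an explicit target that meets both the constraints and the bound.

## 5. An Application to Two Priority Groups

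Consider two groups with equal maximum achievable utilities. A donor requires that the second receive a fraction $\sigma$ of total utility, so $\omega=(0,\sigma)$. Corollary 1 bounds the price by $\sigma/(1+\sigma)$.

For the exact value, we maximize $G_1(x)=x\,[2-\sigma-(1-\sigma)x]$ over $[1,2]$. By Theorem 2, the worst-case price is

$$
\Big(\frac{\sigma}{2-\sigma}\Big)^2\quad\text{if }\sigma\le\tfrac23,
\qquad\qquad
1-\frac1{2\sigma}\quad\text{if }\sigma\ge\tfrac23.
$$

A 50% target therefore costs at most $1/9$ of total utility, whereas (1) allows $1/3$. For a 20% target, the corresponding values are $1/81$ and $1/6$.

## 6. Conclusion

The BVW bound follows in full from one convex combination of $n+1$ allocations and the origin. Optimizing the weight on the efficient allocation gives the exact worst case in terms of $n$, $\mu$, and $\sigma$ when maximum achievable utilities are equal. We have not determined the exact worst case for unequal maximum achievable utilities, which is a natural next step.

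## Appendix. Mathematical Proofs

### A.1. Proof of Theorem 1

Let $z$ be an efficient allocation, with total $s=|z|$ and priority vector $\omega^\star=z/s$. Put

$$
x=\frac{s}{\bar u_{\max}},\qquad r=\omega-\frac{\mu}{\bar u_{\max}}\,z.
$$

Because $\bar u_{\max}\le s\le\sum_i\bar u_i\le\bar n\,\bar u_{\max}$, we have $x\in[1,\bar n]$. Because $z_i\le\bar u_{\max}$ and $\omega_i\ge\mu$, we have $r\ge0$. Using first $\bar u_i\ge\bar u_{\min}$ and then $\bar u_i\le\bar u_{\max}$, we obtain

$$
\sum_i\frac{r_i}{\bar u_i}\le\frac{\sigma-\mu x}{\bar u_{\min}},
\qquad
\sum_i\frac{r_i}{\bar u_i}=\frac{\sigma}{\bar u_\omega}-\frac{\mu}{\bar u_{\max}}\sum_i\frac{z_i}{\bar u_i}\le\frac{\sigma}{\bar u_\omega}-\frac{\mu x}{\bar u_{\max}}.
$$

Together, these say that $\sum_i r_i/\bar u_i\le F(x)/\bar u_{\min}$.

Let $v=\omega+(1-\sigma)\omega^\star$, so that $|v|=1$ and $v\ge\omega$. By the definition of $r$,

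$$
s\,v=(1-\sigma+\mu x)\,z+\sum_i\frac{s\,r_i}{\bar u_i}\,(\bar u_ie_i).
$$

This is a nonnegative combination of points of $U$. Its coefficients sum to at most $1-\sigma+\mu x+sF(x)/\bar u_{\min}=D(x)$. By (C), the allocation $u=sv/D(x)$ lies in $U$. It has total $s/D(x)$, and it satisfies the outcome constraints because $u=|u|\,v\ge|u|\,\omega$. Hence $\mathrm{FAIR}(U,S_\omega)\ge s/D(x)$, which proves (1).

For the second claim, carry out the same construction for the priority vector $\omega-\tilde\omega$. Then $v=\omega-\tilde\omega+(1-\sigma+\tilde\sigma)\omega^\star\ge\omega$, so the resulting allocation still satisfies the outcome constraints for $\omega$. ∎

### A.2. Proof of Theorem 2

Scale utilities so that all $\bar u_i=1$. We show that the largest value of $\mathrm{SYSTEM}/\mathrm{FAIR}$ is $R$. Note that $R\ge G_1(1)=1$.

*Upper bound.* If $\sigma=1$, then $G_k=D$ for every $k$, and Theorem 1 applies. Suppose $\sigma<1$. Let $z$ be efficient, and let $x=|z|\in[1,n]$. The sum $\sum_i\max\{\omega_i,tz_i\}$ is continuous in $t$, equals $\sigma$ at $t=0$, and is unbounded. We can therefore choose $t>0$ such that the vector $v$ with $v_i=\max\{\omega_i,tz_i\}$ has $|v|=1$.

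The combination

$$
v=tz+\sum_i(v_i-tz_i)e_i
$$

has nonnegative coefficients with sum $c=1-(x-1)t$, and $c\ge t>0$. By (C), $v/c\in U$. This allocation has total $1/c$ and satisfies the outcome constraints. Thus

$$
\frac{\mathrm{SYSTEM}(U)}{\mathrm{FAIR}(U,S_\omega)}\le x\,[1-(x-1)t].\tag{A.1}
$$

Let $A=\{i:tz_i>\omega_i\}$, and let $m$ be its size. Since $|v|>\sigma$, we have $m\ge1$. If $m=n$, then $v=tz$, so $t=1/x$ and the right side of (A.1) equals $1\le R$. Otherwise $m\le n-1$, and

$$
t\min\{m,x\}\ge t\sum_{i\in A}z_i=1-\sigma+\sum_{i\in A}\omega_i\ge1-\sigma+m\mu.
$$

If $x\ge m$, choose $k\in\{m,\dots,n-1\}$ with $x\in[k,k+1]$. Then $t\ge\mu+(1-\sigma)/k$, so the right side of (A.1) is at most $G_k(x)\le R$.

If $x<m$, then $tx\ge1-\sigma+m\mu$. Since $\sigma\ge m\mu$, the right side of (A.1) is at most

$$
1+(x-1)(\sigma-m\mu)\le1+(m-1)(\sigma-m\mu)=G_m(m)\le R.
$$

*Lower bound.* Choose $k\le n-1$ and $x\in[k,k+1]$ with $G_k(x)=R$, and set $a=(k+1-x)/k\in[0,1]$. Take

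$$
U=\Big\{u\in[0,1]^n: a\sum_{i\le k}u_i+\sum_{i>k}u_i\le1\Big\},\qquad
\omega=\big(\mu,\dots,\mu,\ \sigma-(n-1)\mu\big).
$$

The set $U$ satisfies Assumption 1 with all $\bar u_i=1$, and $\omega$ has minimum $\mu$ and sum $\sigma$. Because $e_1+\dots+e_k+(x-k)e_{k+1}\in U$, we have $\mathrm{SYSTEM}(U)\ge x$.

Any $u\in U$ that satisfies the outcome constraints has $\sum_{i>k}u_i\ge(\sigma-k\mu)|u|$. Using $1-a=(x-1)/k$, we get

$$
1\ge a|u|+(1-a)\sum_{i>k}u_i\ge|u|\,\big[1-(1-a)(1-\sigma+k\mu)\big]=|u|\,\frac{G_k(x)}{x}.
$$

Hence $\mathrm{FAIR}(U,S_\omega)\le x/R$, and the ratio is at least $R$. ∎

### A.3. Proof of Corollary 2

By Theorem 2, the bound (1) is attained exactly when $R=\max_{x\in[1,n]}D(x)$. For $x\in[k,k+1]$, equation (3) gives

$$
D(x)-G_k(x)=\frac{(1-\sigma)(x-1)(x-k)}{k}\ge0.
$$

If $\sigma=1$, this difference vanishes, so the bound is attained. If $\sigma=0$, then $\mu=0$ and $D\equiv1=R$, so both sides of the equivalence hold.

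Now let $0<\sigma<1$. The difference vanishes only at $x=k$. The bound is therefore attained if and only if some $k\in\{1,\dots,n-1\}$ maximizes $D$ on $[1,n]$.

If $\mu=0$, then $D$ is strictly increasing and no such $k$ exists. The equation $\sigma=(2k-1)\mu$ also fails in this case. If $\mu>0$, the parabola $D$ peaks at $(\sigma+\mu)/(2\mu)\ge(n+1)/2>1$. Its unique maximizer on $[1,n]$ is thus $\min\{n,(\sigma+\mu)/(2\mu)\}$. This equals an integer $k\le n-1$ exactly when $\sigma=(2k-1)\mu$. ∎

## References

Bertsimas D, Farias VF, Trichakis N (2011) The price of fairness. *Oper. Res.* 59(1):17–31.

Bertsimas D, Farias VF, Trichakis N (2012) On the efficiency-fairness trade-off. *Management Sci.* 58(12):2234–2250.

Breugem T, Van Wassenhove LN (2022) The price of imposing vertical equity through asymmetric outcome constraints. *Management Sci.* 68(11):7977–7993.

Cao Y, Ding Y, Granot D (2023) Tight bounds for the price of fairness. Preprint, arXiv:2311.18339.

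Caragiannis I, Kaklamanis C, Kanellopoulos P, Kyropoulou M (2012) The efficiency of fair division. *Theory Comput. Systems* 50(4):589–610.

Celine KF, Koh JJK, Suksompong W, Voudouris AA (2026) The price of fairness for cake cutting with entitlements. Preprint, arXiv:2612.44728.

Gur Y, Iancu D, Warnes X (2021) Value loss in allocation systems with provider guarantees. *Management Sci.*, https://doi.org/10.1287/mnsc.2020.3656.
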